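# Geometric Value Iteration for Concurrent Parity Games, and Exact Removal of End Components from Turn-Based Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sound variants of value iteration bound the value of a stochastic game from both sides. Their main obstacle is end components, which in concurrent games can leave an error of order $1/k$ after $k$ iterations. We give a sound value iteration that converges geometrically on every finite concurrent stochastic parity game. It reaches precision $\varepsilon$ in $O(H\log(H/\varepsilon))$ iterations, where $H\le 2n/\gamma$, $n$ is the number of states, and $\gamma$ is the least gap between distinct state values. For a fixed number of priorities, iteration $k$ takes time polynomial in $k$ and the game size.

The gap can be tiny, so this is not a polynomial-time algorithm. However, we prove that no nonexpansive iteration built from algebraic operations of bounded degree has a rate independent of the payoffs on all games. In particular, end components cannot always be removed from concurrent games by an exact, payoff-independent transformation. For turn-based games we give such a transformation. It reads only the graph and produces quadratically many states for reachability, and quasi-polynomially many for parity.

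## 1 Introduction

*Value iteration (VI)* approximates the value of a stochastic game by repeating a local update. Verification needs it in a sound form, which keeps a lower and an upper bound and stops when they are close. The main obstacle is *end components (ECs)*, sets of states in which the players can stay forever. They give the update spurious fixpoints.

In Markov decision processes, ECs are merged into single states before the iteration starts [7, 18]. In games this is wrong, since the states of an EC may have different values [22]. Methods for turn-based games therefore treat ECs again in every iteration, by deflating [22], widest paths [25] or recursively chosen best exits [2]. Parity objectives are treated in [24]. The standard reductions to games without ECs [12, 5] add small stopping probabilities, which depend on the numerical data and perturb the values.

*Sound value iteration (SVI)* [26] addresses a second source of trouble, probabilistic cycles. If a state loops with probability $\mathsf{stay}$ and wins with probability $\mathsf{reach}$, SVI obtains the sum $\mathsf{reach}/(1-\mathsf{stay})$ at once. Azeem, Křetínský and Weininger [2] extend SVI to turn-based games, with the aim of handling both kinds of cycles. They name concurrent games as future work.

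*Concurrent games* mix the two kinds. Consider the classical hide-or-run game, with a single state $s$, where Maximizer picks the row and numbers are final payoffs:

| | throw | wait |
|---|---|---|
| **hide** | $1$ | $s$ |
| **run** | $0$ | $1$ |

The loop is an EC, and mixed actions turn it into a probabilistic cycle with arbitrarily small exit probability. The value is $1$, but VI yields only $k/(k+1)$ after $k$ steps. Related games force doubly exponentially many iterations [19]. The stopping criterion of [17] for concurrent reachability keeps this lower sequence, and so inherits its speed. For concurrent parity games, the lack of any iterative method is noted in [1].

*Our contribution* is as follows. Let $v_1<\dots<v_K$ be the distinct values of the non-terminal states, and put

$$H=2+\sum_{i<K}\frac{2}{v_{i+1}-v_i}.\tag{1}$$

- We give a sound VI for all concurrent parity games whose bounds differ by at most $4H(1-1/H)^k$ after $k$ iterations (Thm. 4.6). The rate depends on the game only through its set of values. To our knowledge, this is the first VI with a stopping criterion for concurrent parity games, and the first geometrically convergent one even for concurrent reachability.
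- We show that a positive power of $H$ is unavoidable for nonexpansive iterations of bounded algebraic degree, however many auxiliary variables they use (Thm. 4.1). Hence concurrent ECs cannot always be removed independently of the payoffs (Cor. 4.2).
- We show that ECs of turn-based games *can* be removed in advance, exactly, and without reading any probability or payoff (Thms. 3.1 and 3.3).

These results concern the structure of ECs and the convergence of VI. The quantity $H$ can be huge, and we do not improve on the recent polynomial-time approximation of concurrent games by other means [20].

Several ingredients have precedents. Maximizer names a successor of a chance move in widest path games [25] and in the gadgets of [9]. The proof of Thm. 3.3 removes one exit at a time, like the best exit sets of [2]. Our local test adapts the limit-sure analysis of [13], and the use of qualitative analysis inside value classes comes from [8]. Puiseux series were brought to stochastic games in [6].

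## 2 Preliminaries

**Definition 2.1 (Game).** A *(concurrent stochastic parity) game* has a finite state set $S=S^?\uplus T$, payoffs $r:T\to[0,1]$ on the *terminals*, and priorities $p:S^?\to\{1,\dots,d\}$. In $s\in S^?$, Maximizer and Minimizer simultaneously choose actions $i,j$ from finite sets, and the next state is drawn from $\delta(s,i,j)$. A play that enters a terminal ends with its payoff. An infinite play pays $1$ if the largest priority seen infinitely often is even, and $0$ otherwise.

We write $n=|S^?|$. Every state has a value $V(s)$ [23]. A *value class* is a nonempty set $\{s\in S^?:V(s)=v\}$. In a *reachability game* all priorities are $1$. The *dual game* swaps the players, replaces $r$ by $1-r$ and adds $1$ to all priorities. Its value is $1-V$.

In a *turn-based* game, the successor of each non-terminal state is chosen by Maximizer alone, by Minimizer alone, or by chance alone. Both players then have positional optimal strategies [10].

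### 2.1 Value iteration and end components

For $z\in\mathbb R^S$, let $\mathcal B_s(z)$ be the value of the matrix game with entries $\sum_{s'}\delta(s,i,j)(s')\,z(s')$. The map $\mathcal B_s$ is monotone and continuous, and $\mathcal B_s(\kappa z+c)=\kappa\mathcal B_s(z)+c$ for constants $\kappa>0$ and $c$.

An *estimate* is a vector $f\in[0,1]^{S^?}$, extended by $r$ on $T$. The Bellman operator is $(\mathcal Bf)(s)=\mathcal B_s(f)$. All norms are maximum norms. We have $\mathcal BV=V$, and in reachability games $V$ is the least estimate with $\mathcal Bf\le f$ [15].

**Definition 2.2 (End component).** A nonempty set $C\subseteq S^?$ is an EC if every state of $C$ has an action pair with all successors in $C$, and these pairs make $C$ strongly connected.

A game has no EC exactly when it terminates almost surely under all strategies. Some power of $\mathcal B$ is then a contraction, with power and factor independent of $r$. In that case $f\le\mathcal Bf$ implies $f\le V$.

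### 2.2 Iterated limits and nested fixpoints

A property holds *for $1\gg x_d\gg\dots\gg x_1>0$* if it holds whenever $x_d,\dots,x_1$ are chosen in this order, each sufficiently small given the earlier ones. A polynomial has a constant sign in this sense. Hence every semialgebraic property either holds in this sense or its negation does.

**Fact 2.3** ([14, 16]; see also [1]). For $\lambda\in(0,1)^d$, let $u_0$ be the unique estimate with

$$u_0(s)=\lambda_{p(s)}\,[\,p(s)\text{ even}\,]+(1-\lambda_{p(s)})\,\mathcal B_s(u_0).$$

The limits $u_j=\lim_{\lambda_j\to0}u_{j-1}$ exist and are semialgebraic in $\lambda_{j+1},\dots,\lambda_d$, and $u_d=V$.

Terminals fit the cited setting as lotteries between a winning and a losing absorbing state.

Let $\mathrm{fp}_i$ denote the least fixpoint $\mu$ for odd $i$ and the greatest fixpoint $\nu$ for even $i$.

**Fact 2.4** ([3]). Let $\Phi$ map $d$-tuples of subsets of $S^?$ monotonically to subsets of $S^?$. Then $s\in\mathrm{fp}_dX_d\cdots\mathrm{fp}_1X_1.\,\Phi(X_1,\dots,X_d)$ if and only if Prover wins the following game from $s$. Prover chooses sets with $s\in\Phi(X_1,\dots,X_d)$. Refuter then chooses an index $i$ and a next state in $X_i$. A player who cannot move loses. Prover wins an infinite play if the largest index chosen infinitely often is even.

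## 3 Removing end components from turn-based games

In this section $G$ is turn-based and has $m$ edges.

### 3.1 Reachability

We let Maximizer bet on each chance move and give him a deadline, which is renewed whenever he loses a bet. The game $G^\flat$ has states $(s,c)$ with $s\in S^?$ and $1\le c\le n$.

- At a player's state $(s,c)$, the owner picks a successor $s'$ and the play moves to $(s',c-1)$.
- At a chance state $(s,c)$, Maximizer first names a successor $s^*$ of $s$. Then $s'$ is drawn as in $G$. The play moves to $(s',c-1)$ if $s'=s^*$, and to $(s',n)$ otherwise.

For a terminal $s'$, the pair $(s',c)$ means $s'$ itself. For $s'\in S^?$, the pair $(s',0)$ is a terminal with payoff $0$.

**Theorem 3.1.** *Let $G$ be a turn-based reachability game. Then $G^\flat$ has at most $n(n+m)$ non-terminal states and no EC. For all payoffs and all positive probabilities on the chance edges, $V^\flat(s,n)=V(s)$.*

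*Proof.* Let $p_{\min}$ be the least positive transition probability. From any state, with probability at least $p_{\min}^n$ all bets succeed until the play ends. So there is no EC.

Assign $V(s)$ to every non-terminal copy of $s$. This estimate satisfies $\mathcal Bf\le f$ in $G^\flat$, so $V^\flat(s,c)\le V(s)$.

For the converse, let $A_0=T$. Obtain $A_{c+1}$ from $A_c$ by adding

- the Maximizer states that have a successor of equal value in $A_c$,
- the Minimizer states with all successors in $A_c$, and
- the chance states with some successor in $A_c$.

The sequence is stable at $A_n$. We claim that $V=0$ outside $A_n$. Otherwise, let $B$ consist of the states outside $A_n$ of largest value $M>0$. A Maximizer state of $B$ has only successors in $B$ or of value below $M$. A Minimizer state of $B$ has a successor outside $A_n$, which has value at least $M$ and so lies in $B$. A chance state of $B$ has all successors outside $A_n$, with average value $M$, so they all lie in $B$. Lowering $V$ slightly on $B$ therefore preserves $\mathcal Bf\le f$. This contradicts the minimality of $V$.

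Now put $f(s,c)=V(s)$ if $s\in A_c$, and $f(s,c)=0$ otherwise. Extend $f$ by averaging to the states that follow a bet. By the claim, $f(s,n)=V(s)$ for all $s$. The three rules give $f\le\mathcal Bf$; at a chance state in $A_c$, Maximizer bets on a successor in $A_{c-1}$. Since $G^\flat$ has no EC, $f\le V^\flat$. ∎

**Remark 3.2.** The SVI algorithm for games without ECs [2, Sec. 3] thus solves all turn-based reachability games. This also avoids a problem with the EC rules as printed in [2, Sec. 4]. Take Maximizer states on a cycle $s_0\to s_1\to s_2\to s_0$. At $s_0$, an exit loops or loses with probability $1/2$ each. At $s_1$, an exit wins with probability $1/10$ and loses otherwise. All three values are $1/10$. The first three iterations force the exit of $s_0$ and end with $\mathsf{reach}=0$ and $\mathsf{stay}=(1/8,1/2,1/4)$. The decision value is at most $2/5$, so the upper bound reported for $s_0$ is at most $1/20$.

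### 3.2 Parity

We use a *separating automaton* [21, 11]. This is a deterministic automaton over $\{1,\dots,d+1\}$ with $n^{O(\log d)}$ states and a rejecting sink, which has two properties.

1. It rejects no path of an edge-labelled graph with at most $n$ vertices in which the largest label of every cycle is even.
2. It rejects every infinite word whose largest letter occurring infinitely often is odd.

**Theorem 3.3.** *Let $G$ be a turn-based parity game with $n,d\ge2$. From its graph and priorities one can construct a turn-based game without ECs that has $m^{O(\log d)}$ states. Its chance states copy distributions of $G$, and its terminals are those of $G$ and the constants $0,1$. Each $s\in S^?$ has a copy whose value is $V(s)$ for all payoffs and all positive probabilities on the chance edges.*

*Proof.* Define $G'$ by running the automaton alongside $G$. At a chance state $s$, Maximizer may announce a successor $s^*$ and an odd number $k$ with $p(s)\le k\le d$. The move is then labelled $k$ if it leads to $s^*$, and $k+1$ otherwise. Every other move is labelled by the priority of its source. The automaton reads the labels of moves between non-terminal states. Rejection pays $0$, and infinite plays pay $1$.

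The dual of $G'$ is a reachability game. We apply Thm. 3.1 to it and dualize again. It remains to show that $G'$, started in $s$ and the initial automaton state, has value $V(s)$.

*The value is at most $V(s)$.* Fix a positional optimal Maximizer strategy in $G'$. Let Minimizer follow a positional optimal strategy of $G$. Consider a reachable non-terminal bottom component of the resulting Markov chain, and suppose that its largest priority is odd.

Let the *level* of a state be its announced number, or its priority if there is no announcement. The largest level $k$ in the component is odd. States of level $k$ have an outgoing move labelled $k$, and all moves from other states have labels at most $k$. Repeatedly follow a shortest path to a state of level $k$ and take its move labelled $k$. This path is never rejected, contradicting property 2.

Hence almost every infinite play satisfies the parity condition. Maximizer's strategy, continued arbitrarily after rejection, earns at least as much in $G$ as in $G'$. In $G$ it earns at most $V(s)$.

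*The value is at least $V(s)$.* Fix a positional optimal Maximizer strategy in $G$ and delete his other edges. Let $P=\{s\in S^?:V(s)>0\}$. Every remaining EC inside $P$ has even largest priority, since Minimizer could stay in it and visit all its states infinitely often.

We show by induction that every $R\subseteq P$ admits announcements, none exceeding its largest priority $k$, under which every cycle in $R$ has even largest label. If $R$ has no cycle, announce nothing. If it is not strongly connected, treat its components separately. Otherwise select a state $s_R\in R$ as follows.

- If $k$ is even, take a state of priority $k$ and announce nothing there.
- If $k$ is odd, then $R$ is not an EC. Take a chance state with a successor outside $R$, and announce that successor and $k$.

Apply the induction hypothesis to $R\setminus\{s_R\}$. Moves from $s_R$ within $R$ carry the least even number that is at least $k$, and no label in $R$ is larger. This completes the induction.

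Maximizer uses the announcements for $R=P$. By property 1, there is no rejection while the play stays in $P$. The value of the current state, stopped on leaving $P$, is a bounded submartingale. Its limit is at most the payoff in $G'$, whether the play reaches a terminal, reaches value $0$, or stays in $P$ forever. So the expected payoff is at least $V(s)$. ∎

## 4 Extending sound value iteration to concurrent games

We first show that the approach of Sec. 3 has no concurrent counterpart. We then design an operator that accounts, in one step, for all the time spent inside a value class.

### 4.1 Why end components cannot be removed

A *program of degree $D$* is a finite computation tree with real constants. It may use arithmetic, branch on signs, and extract a specified real root of a nonzero polynomial of degree at most $D$ whose coefficients it has computed. Matrix games of any fixed size are solved by programs of degree $1$, by enumerating bases.

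**Theorem 4.1.** *For every $D$ there is a reachability game with at most two actions per player and state, a state $o$, and one variable payoff $(1+a)/2$ with $a\in(0,1)$, for which the following holds.*

*Let $R_a:[0,1]^N\to[0,1]^N$ be computed by one program of degree $D$ that takes $a$ as an additional input. Suppose that each $R_a$ is nonexpansive and has a unique fixpoint, whose first coordinate is $V(o)$. Then there is $\alpha>0$ such that, for all small $a$, the iteration of $R_a$ from some vector needs at least $H^\alpha$ steps to halve its distance to the fixpoint. Moreover, $H\to\infty$ as $a\to0$.*

*Proof.* Fix a prime $\ell>D$. We rescale payoffs and values from $[0,1]$ to $[-1,1]$ and use terminals with payoffs $-1,0,a,1$.

*The game.* Let $x_1$ be the terminal $a$ and $y_1$ the terminal $0$. The states $x_2,\dots,x_{\ell+1}$ and $y_2,\dots,y_\ell$ have the successor matrices

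$$x_{i+1}:\begin{pmatrix}x_i&o\\-1&a\end{pmatrix},\qquad y_{i+1}:\begin{pmatrix}y_i&o\\1&0\end{pmatrix}.$$

State $o$ moves to $x_{\ell+1}$ or $y_\ell$ with probability $1/2$ each.

Put $t=V(o)$, $P_i=V(x_i)-t$ and $Q_i=t-V(y_i)$. Then $P_1=a-t$ and $Q_1=t$. Solving the $2\times2$ games gives

$$P_{i+1}=\frac{(a-t)P_i}{1+a+P_i}\quad\text{if }t\le a,\qquad Q_{i+1}=\frac{t\,Q_i}{1+Q_i}\quad\text{if }t\ge0.$$

If $t>a$, the first column shows that all $P_i$ are negative. If $t<0$, the second row shows that all $Q_i$ are negative. So $P_i$ has the sign of $a-t$, and $Q_i$ has the sign of $t$.

The equation at $o$ is $P_{\ell+1}=Q_\ell$, which forces $0<t<a$. As $a\to0$, it gives $(a-t)^{\ell+1}\sim t^\ell$, and therefore

$$t\sim a^{1+1/\ell}.\tag{2}$$

The gap $P_{\ell+1}$ is positive and tends to $0$, so $H\to\infty$. Being semialgebraic in $a$, the quantity $H$ is bounded by a power of $1/a$.

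*What programs can compute.* Semialgebraic functions of small $a>0$ have Puiseux expansions [4]. Call an exponent *good* if its reduced denominator is not divisible by $\ell$. Call a function good if all its exponents are. Good functions form a field.

This field is closed under the permitted root extractions. Indeed, let the coefficients be series in $a^{1/M}$ with $\ell\nmid M$. Let $j$ be least such that the root is a series in $a^{1/(Mj)}$. Multiplying $a^{1/(Mj)}$ by the $j$-th roots of unity yields $j$ distinct roots of the same polynomial. So $j\le D<\ell$, and the root is good.

On good inputs, a program follows a single branch for all small $a$. Its outputs are therefore good.

*The slow starting vector.* The fixpoint $w(a)$ of $R_a$ is semialgebraic. By (2), some exponent occurring in its coordinates is not good. Let $e>0$ be the least such exponent. Obtain $f(a)$ from $w(a)$ by deleting all terms with exponent at least $e$. Then $f$ is good, lies in $[0,1]^N$ for small $a$, and satisfies $\|f-w\|=\Theta(a^e)$.

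Nonexpansiveness gives $\|R_af-f\|\le2\|f-w\|=O(a^e)$. But $R_af-f$ is good and $e$ is not, so $\|R_af-f\|=O(a^{e'})$ for some $e'>e$. No later step is longer than the first. Halving the distance thus takes $\Omega(a^{e-e'})$ steps, which exceeds a positive power of $H$. ∎

**Corollary 4.2.** *There is a concurrent reachability game with a state $o$ for which no finite game without ECs has a state of value $V(o)$ for all payoffs. Here the second game has payoff-independent transitions, and each of its terminals carries an original payoff or a constant.*

*Proof.* Its Bellman operator would be a nonexpansive program of degree $1$ that halves the error within a number of steps independent of $a$. ∎

### 4.2 Our solution

The geometric series of SVI is a threshold. The number $\mathsf{reach}/(1-\mathsf{stay})$ is the supremum of all $t$ for which one step earns more than $t$, when staying is valued at $t$. We therefore ask, for each $t$, which states can beat $t$. We subtract $t$ from all payoffs and use only the *signs* of local matrix games.

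#### 4.2.1 The local test

**Definition 4.3.** Let $z\in\mathbb R^S$ and $X_1,\dots,X_d\subseteq S^?$. Put $\xi_i=\mathbf 1_{X_i}$ for odd $i$ and $\xi_i=-\mathbf 1_{S^?\setminus X_i}$ for even $i$. A state $s\in S^?$ *passes* if, for $1\gg\eta_d\gg\dots\gg\eta_1>0$,

$$\mathcal B_s\Big(z+\sum_{i\ge p(s)}\eta_i\,\xi_i\Big)\ \begin{cases}>0&\text{if $p(s)$ is odd,}\\ \ge0&\text{if $p(s)$ is even.}\end{cases}$$

Passing is monotone in $z$ and in every $X_i$. We define

$$\mathsf{Win}(z)=\mathrm{fp}_dX_d\cdots\mathrm{fp}_1X_1.\ \{s\in S^?:s\text{ passes}\}.$$

The next lemma says that a value class is exactly balanced. Any bias in the payoffs of its exits decides the test on the whole class.

**Lemma 4.4.** *Let $C$ be the value class of $v$, and let $\kappa>0$.*

*(a) If $v>0$, $z\ge0$ on $C$, and $z>\kappa(V-v)$ on $S\setminus C$, then $C\subseteq\mathsf{Win}(z)$.*

*(b) If $v<1$, $z\le0$ on $C$, and $z<\kappa(V-v)$ on $S\setminus C$, then $C\cap\mathsf{Win}(z)=\emptyset$.*

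*Proof.* (a) Dividing $z$ by $\kappa$ changes no test, so assume $\kappa=1$. Take $u_j$ from Fact 2.3, with $u_j=V$ for $j\ge d$. The signs of the differences $u_j(s')-u_j(s)$ are constant for $1\gg\lambda_d\gg\dots\gg\lambda_1>0$. All comparisons below refer to these signs.

For even $j\ge0$, let $\succeq_j$ be the total preorder on $C$ that compares the tuples $(\dots,u_{j+4},u_{j+2},u_j)$ lexicographically, higher indices first. Then $s'\succeq_js$ implies $s'\succeq_{j'}s$ for every even $j'\ge j$.

We give Prover a strategy in the game of Fact 2.4. At $s\in C$, she chooses $X_i=\emptyset$ for $i<p(s)$. For $i\ge p(s)$ she chooses

$$X_i=\begin{cases}\{s'\in C:s'\succ_{i-1}s\}&\text{if $i$ is odd,}\\ \{s'\in C:s'\succeq_is\}&\text{if $i$ is even.}\end{cases}$$

Suppose that the largest index chosen infinitely often in a play is an odd number $i$. From some point on, the play never descends in $\succeq_{i-1}$, and it ascends strictly infinitely often. This is impossible in a finite set. So the strategy wins, provided that $s$ passes with the chosen sets.

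To verify this, let $j$ be the largest even number with $j\le p(s)$. Put

$$y=z+\sum_{i\ge p(s)}\eta_i\xi_i,\qquad w=u_j-u_j(s).$$

Choose the parameters in the order

$$\dots,\ \eta_4,\eta_3,\lambda_4,\lambda_3,\ \eta_2,\eta_1,\lambda_2,\lambda_1,$$

omitting indices above $d$, each sufficiently small given all earlier ones. This respects both required orders, that of the $\eta_i$ and that of the $\lambda_i$.

We claim that $y\ge w$. Outside $C$, the vector $y$ is arbitrarily close to $z$, and $w$ is arbitrarily close to $V-v<z$. So let $s'\in C$.

If $u_i(s')=u_i(s)$ for all even $i\ge j$, then $w(s')=0$. Also $y(s')$ has no negative term, so $y(s')\ge0$. Otherwise, let $i\ge j$ be the largest even index with $u_i(s')\ne u_i(s)$. Note that $i<d$. There are two cases.

- *Case $u_i(s')>u_i(s)$.* Again $y(s')$ has no negative term. Moreover $i+1\ge p(s)$ and $s'\in X_{i+1}$, so $y(s')\ge\eta_{i+1}$. Since $u_{i+2}(s')=u_{i+2}(s)$, we have $w(s')\le2\|u_j-u_{i+2}\|$. This is below $\eta_{i+1}$, because $\lambda_{i+2},\dots,\lambda_1$ are chosen after $\eta_{i+1}$.
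- *Case $u_i(s')<u_i(s)$.* Only indices up to $i$ contribute negative terms, so $y(s')\ge-(\eta_1+\dots+\eta_i)$. Also $w(s')\le u_i(s')-u_i(s)+2\|u_j-u_i\|$. The negative number $u_i(s')-u_i(s)$ is fixed before any parameter of index at most $i$ is chosen. Hence $w(s')\le y(s')$.

This proves the claim, and so $\mathcal B_s(y)\ge\mathcal B_s(u_j)-u_j(s)$.

If $p(s)$ is even, then $j=p(s)$. Taking limits in Fact 2.3 gives $u_j(s)=\mathcal B_s(u_j)$, so $\mathcal B_s(y)\ge0$. If $p(s)$ is odd, then $j=p(s)-1$ and $u_j(s)=(1-\lambda_{p(s)})\mathcal B_s(u_j)$. As $u_j(s)$ is close to $v>0$, we get $\mathcal B_s(y)>0$. In both cases $s$ passes.

(b) In the dual game, use the vector $-z$ and the sets $X'_{i+1}=S^?\setminus X_i$; the variable $X'_1$ is unused. The tested quantity changes sign and every priority changes parity. So a state passes in the dual game exactly when it fails in the original one. Complementation exchanges least and greatest fixpoints. Hence the dual set $\mathsf{Win}(-z)$ equals $S^?\setminus\mathsf{Win}(z)$. Now apply (a) to the dual game, where $C$ has value $1-v>0$. ∎

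#### 4.2.2 The threshold operator

Fix an estimate $f$ and a threshold $t$. Write $x^+=\max(x,0)$. For $X,Y\subseteq S^?$, define

$$z_{X,Y}(s)=\begin{cases}r(s)-t&\text{if }s\in T,\\ (f(s)-t)^+\,\mathbf 1_X(s)-(t-f(s))^+\,\mathbf 1_{S^?\setminus Y}(s)&\text{if }s\in S^?.\end{cases}$$

Thus an estimate above $t$ is believed only once its state is confirmed, by lying in $X$. An estimate below $t$ is believed only once its state is refuted, by lying outside $Y$. Every other non-terminal state counts as exactly $t$. We set

$$\boxed{\ W_t(f)=\nu Y.\,\mu X.\,\mathsf{Win}(z_{X,Y}),\qquad(\mathcal Tf)(s)=\sup\{t\in[0,1]:s\in W_t(f)\},\ }$$

with $\sup\emptyset=0$. The set $W_t(f)$ grows with $f$ and shrinks as $t$ grows.

For the analysis, let $g_i=v_{i+1}-v_i$ and $c_i=(v_i+v_{i+1})/2$. Define on $[0,1]$

$$\psi^+(x)=\sum_{i<K}\frac2{g_i}\min(x,c_i),\qquad\psi^-(x)=\sum_{i<K}\frac2{g_i}\min(1-x,1-c_i).$$

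Both functions are concave and take values in $[0,H-2]$. The first is nondecreasing and the second nonincreasing. Their slopes drop by $2/g_i$ at $c_i$, which is at distance $g_i/2$ from both $v_i$ and $v_{i+1}$. Consequently, for each of the two functions:

$$\text{the tangent at any $v_i$ exceeds the function by at least $1$ at every other $v_j$.}\tag{3}$$

**Lemma 4.5.** *For every estimate $f$ and every $\Delta\ge0$, the following hold on $S^?$.*

*(a) If $f\le V+\Delta(1+\psi^+(V))$, then $\mathcal Tf\le V+\Delta\psi^+(V)$.*

*(b) If $f\ge V-\Delta(1+\psi^-(V))$, then $\mathcal Tf\ge V-\Delta\psi^-(V)$.*

*Proof.* (a) Let $\varphi(x)=x+\Delta\psi^+(x)$, which is increasing. Take $t\in[0,1]$ with $Y=W_t(f)$ nonempty. Let $C$ be the lowest value class that meets $Y$, and let $v$ be its value. It suffices to show $t\le\varphi(v)$.

Suppose $t>\varphi(v)$. Then $v<1$. Put $\kappa=\varphi'(v)\ge1$. Outside $C$ we have $f\le\varphi(v)+\kappa(V-v)$. For non-terminal states this follows from (3) and the hypothesis. For terminals it follows from $f=V\le\varphi(V)$ and concavity. Hence

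$$f-t<\kappa(V-v)\quad\text{on }S\setminus C.$$

The iteration that computes $Y=\mu X.\mathsf{Win}(z_{X,Y})$ increases from $\emptyset$ to $Y$. Let $X$ be its last member disjoint from $C$, and put $z=z_{X,Y}$. Then $\mathsf{Win}(z)$ meets $C$. We check the hypotheses of Lemma 4.4(b).

- On $C$ we have $z\le0$, since $C\cap X=\emptyset$.
- On terminals, $z=f-t$.
- Lower classes lie outside $Y\supseteq X$, so there $z\le f-t$.
- On higher classes, $z\le\max(f-t,0)<\kappa(V-v)$.

So $\mathsf{Win}(z)$ is disjoint from $C$, a contradiction.

(b) Let $\varphi(x)=x-\Delta\psi^-(x)$, which is increasing and convex. Take $t\in[0,1]$ and put $Y=\{s\in S^?:\varphi(V(s))>t\}$. It suffices to show $Y\subseteq W_t(f)$. Since $W_t(f)$ is a greatest fixpoint, this follows once $Y$ is contained in $X=\mu X'.\mathsf{Win}(z_{X',Y})$.

Suppose not. Let $C\subseteq Y$ be the highest class not contained in $X$, and let $v$ be its value. Then $v\ge\varphi(v)>t\ge0$. Put $\kappa=\varphi'(v)\ge1$. As in (a), the hypothesis and (3) give

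$$f-t>\kappa(V-v)\quad\text{on }S\setminus C.$$

For $z=z_{X,Y}$ we check the hypotheses of Lemma 4.4(a).

- On $C$ we have $z\ge0$, since $C\subseteq Y$.
- On terminals, $z=f-t$.
- Higher classes lie in $X\cap Y$, so there $z\ge f-t$.
- On lower classes, $z\ge\min(f-t,0)>\kappa(V-v)$.

So $C\subseteq\mathsf{Win}(z)=X$, a contradiction. ∎

#### 4.2.3 Algorithm

Let $(\mathcal T_\beta f)(s)$ be the largest multiple $t$ of $\beta$ in $[0,1]$ with $s\in W_t(f)$, or $0$ if there is none. It is found by bisection, and $\mathcal Tf-\beta\le\mathcal T_\beta f\le\mathcal Tf$. The algorithm needs no knowledge of $H$ or of the value classes.

> **Algorithm 1.** Sound value iteration for concurrent parity games
>
> **Input:** a game and a precision $\varepsilon\in(0,1)$
>
> 1. Set $L_0=0$ and $U_0=1$ on $S^?$.
> 2. For $k=1,2,\dots$, with $\beta=4^{-k}$:
>    - Set $L_k=\mathcal T_\beta L_{k-1}$ and $U_k=\min(1,\ \mathcal T_\beta U_{k-1}+\beta)$.
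>    - If $\|U_k-L_k\|\le2\varepsilon$, return $(L_k+U_k)/2$.

**Theorem 4.6.** *For every concurrent parity game and every $k$,*

$$L_k\le V\le U_k\qquad\text{and}\qquad\|U_k-L_k\|\le4H\,(1-1/H)^k.$$

*Hence Algorithm 1 returns an $\varepsilon$-approximation of $V$ after at most $\lceil H\ln(2H/\varepsilon)\rceil$ iterations. For rational data and fixed $d$, iteration $k$ takes time polynomial in $k$ and the size of the game.*

*Proof. Soundness.* Lemma 4.5 with $\Delta=0$ shows that $\mathcal T$ maps lower bounds on $V$ to lower bounds, and upper bounds to upper bounds. The algorithm rounds in the safe direction.

*Convergence.* Put $q=1-1/H\ge1/2$. Then $\psi^\pm\le q(1+\psi^\pm)$. Define $\Delta_0=1$ and $\Delta_k=q\Delta_{k-1}+4^{-k}$. By Lemma 4.5 and induction,

$$V-\Delta_k(1+\psi^-(V))\le L_k,\qquad U_k\le V+\Delta_k(1+\psi^+(V)).$$

We have $\Delta_k=q^k\sum_{j=0}^k(4q)^{-j}\le2q^k$ and $1+\psi^\pm\le H$. This gives the bound on the width, and with it the number of iterations.

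*Cost.* Iteration $k$ evaluates $O(nk)$ sets $W_t$. Each is a nest of $d+2$ fixpoints over subsets of $S^?$ and needs $(n+1)^{O(d)}$ local tests.

A test asks for the sign of the value of a matrix $M$ whose entries are affine in the $\eta_i$. The value is nonnegative exactly when the row space of $(I\mid M)$ contains a nonzero nonnegative vector. This depends only on the signs of the minors of $M$, and the same holds for nonpositivity.

With at most $b$ actions per player, each minor is a polynomial of degree at most $b$ with coefficients of polynomial bit length. The substitution $\eta_i=\zeta^{(b+1)^{d-i}}$ maps its monomials to distinct powers of $\zeta$ in the correct order of magnitude. By Cauchy's root bound, a rational $\zeta>0$ of polynomial bit length then gives every minor its limiting sign. So for fixed $d$, each test is one linear program of polynomial size. ∎

**Remark 4.7.** Without rounding, the same induction gives $\|\mathcal T^kf-V\|\le Hq^k\|f-V\|$ for every estimate $f$. So $V$ is the unique fixpoint of $\mathcal T$. The operator is also nonexpansive, since $f\le f'+c$ with $c\ge0$ implies $W_{t+c}(f)\subseteq W_t(f')$. With two actions per player it is a program of degree $2$, because the minors are piecewise quadratic in $t$. Thus $\mathcal T$ belongs to the class for which Thm. 4.1 shows a positive power of $H$ to be necessary.

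## 5 Illustrative examples

**Example 5.1 (One value class).** If all non-terminal states have the same value, then $\psi^\pm=0$. Lemma 4.5 with $\Delta=1$ gives $\mathcal Tf=V$ for every $f$. This covers the probabilistic loop that motivates SVI, where $\mathcal T$ returns $\mathsf{reach}/(1-\mathsf{stay})$. It also covers hide-or-run and the games of [19], on which VI needs doubly exponentially many steps.

**Example 5.2 (A chain of end components).** Take states $s_1,\dots,s_n$ and terminals $s_0,s_{n+1}$ with payoffs $0$ and $1$. In $s_i$ the players play hide-or-run, with the payoff $1$ replaced by a fair step to $s_{i-1}$ or $s_{i+1}$. The reachability values are $V(s_i)=i/(n+1)$.

After $k$ steps, classical VI is still at least $V(s_i)/(k+1)$ below the value, as one sees by giving the neighbours their true values. Here $H=2n^2$, so Algorithm 1 needs $O(n^2\log(n/\varepsilon))$ iterations.

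## 6 Conclusion

End components of turn-based reachability and parity games can be removed once and exactly, after which any method for games without them applies. In concurrent games, fractional exponents in the value rule out such a payoff-independent removal. Nevertheless, reading the geometric series of SVI as a threshold test gives a sound and geometrically convergent iteration for all parity objectives. Its rate is governed by the gaps between values, however long plays stay inside a value class.

Two questions remain open: whether the quadratic and quasi-polynomial sizes in Sec. 3 are necessary, and how the threshold operator performs in an implementation.
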